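# How Many Features Does an Inverse Reinforcement Learner Need to Be Taught Every Task?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who imitates demonstrations by matching feature expectations can fail if the reward depends on features she does not see. We ask how many features she needs so that, whatever the reward, some demonstration forces her to behave optimally. We call this number the *teaching rank* of the environment. With $n$ states and at least three actions it lies between $n+1$ and $2n$, regardless of the number of actions. It equals $n+1$ whenever there are exactly three actions or the dynamics are acyclic. Our main result is that the upper bound is nevertheless asymptotically sharp: for every discount factor in $(0,1)$, every environment with sufficiently varied actions needs at least $2n-5\sqrt n$ features. Known obstructions to projecting polytopes give only $n+1$, and no argument based on the combinatorics of the policy polytope can give more.

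## 1 Introduction

Many algorithms for learning from demonstrations search for a policy with the same feature expectations as the teacher's [1]. Haug, Tschiatschek and Singla [7] studied what happens when the learner sees only a linear image of the true features, which they call her *worldview*. They bound her loss by the *teaching risk*, the length of the component of the reward that she cannot see, and their teacher supplies new features to reduce it.

Those features are selected for one reward. The sensors of a robot, however, are usually installed before its tasks are known. Over all tasks, the teaching risk gives no guarantee: as soon as the worldview has a kernel, some reward has the largest possible risk.

But a learner does not have to represent the reward. It is enough that she cannot confuse the demonstrated behaviour with any other. We therefore ask for the smallest worldview under which *every* task can be taught by demonstrations alone. For environments with $n$ states and $m\ge3$ actions, our contributions are:

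1. We introduce the teaching rank. We show that it is also the least dimension of a linear reward class in which every deterministic policy is uniquely optimal for some reward.
2. We show that it is at most $n+1+\tau\le 2n$, where $\tau$ states suffice to break all cycles. It is exactly $n+1$ for acyclic dynamics, and for arbitrary dynamics when $m=3$.
3. We prove that environments with sufficiently varied actions have teaching rank at least $2n-5\sqrt n$. Hence the worst case is $(2-o(1))n$, and random environments with many actions attain it.

## 2 Related Work

Work on teaching inverse reinforcement learners has considered the choice of demonstrations [5], the choice of features [7], and learners with their own constraints [15]. In each case the teacher has one given task. Research on reward expressivity asks whether a given set of policies can be described by a scalar or multidimensional reward [2, 10]. We fix the features first and quantify over all tasks.

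Zheng et al. [16] show that exact forward-backward representations, which also serve all rewards, need dimension at least $nm$. A teacher who knows the reward can make do with much less. Karzand [8] studies the number of linear scores needed to identify a Pareto set, and characterizes it for polyhedra through normal cones.

The closest results are geometric. The feature expectations of all policies form a polytope that is combinatorially a product of $n$ simplices, and we ask for a projection that strictly preserves its vertices. Extending work of Sanyal [14], both Rörig and Sanyal [13] and Matschke, Pfeifle and Pilaud [9] showed that such a projection needs dimension $n+1$. The latter also attain $n+1$ for a suitable realization. The bound $n+1$ below is therefore theirs, and one of our constructions extends their quadratic features.

Those papers are free to choose the realization, whereas ours is dictated by the dynamics. Our main theorem shows that this can almost double the dimension. To our knowledge, no lower bound above $n+1$ was known for any realization.

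## 3 The Model

**Basic definitions.** An environment $\mathcal M$ has $n$ states forming a set $S$, actions $[m]=\{1,\dots,m\}$ with $m\geq3$, transition distributions $T_{s,a}$, an initial distribution $D$ of full support, and a discount factor $\gamma\in(0,1)$. Let $\Pi$ be the set of stationary, possibly randomized policies.

To allow every task, we take the true features to be the indicators of state-action pairs. Then the feature expectation $\mu(\pi)\in\mathbb R^{S\times[m]}$ is the discounted occupancy measure of $\pi$. Under a reward $\mathbf w^*$, the performance of $\pi$ is $\langle\mathbf w^*,\mu(\pi)\rangle$.

The features in [7] depend on states only. To put our setting in that form, route each transition through an intermediate state $(s,a)$ and use the discount factor $\sqrt\gamma$. Then $n$ counts the states at which there is a choice.

For $V\in\mathbb R^S$, define the shaping reward [11]
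$$(BV)(s,a)=V(s)-\gamma\langle T_{s,a},V\rangle .$$
We have $\|BV\|_\infty\le2\|V\|_\infty$ and $B\mathbf 1=(1-\gamma)\mathbf 1$. We use three standard facts [12, §6.9]:

- The map $\mu$ is injective.
- The set $\mu(\Pi)$ is the convex hull of the images of the deterministic policies.
- Every policy satisfies $\langle BV,\mu(\pi)\rangle=\langle V,D\rangle$.

**Problem formulation.** A worldview with $\ell$ features is a linear map $A^L\colon\mathbb R^{S\times[m]}\to\mathbb R^\ell$. The teacher demonstrates a policy $\pi^T$. As in [7], the learner may return any $\pi^L$ with $A^L\mu(\pi^L)=A^L\mu(\pi^T)$. We call $A^L$ **universal** if for every reward there is a $\pi^T$ such that all these policies $\pi^L$ are optimal.

**Challenges in designing a worldview.** Consider a single state. One feature is never enough, since an action with an intermediate feature value can be imitated by mixing two others. Two features are enough, since we can place the actions on a parabola.

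With many states, one can give each state its own linear feature and let all states share one quadratic feature. This uses $n+1$ features. However, the reward that selects an action at one state also changes the value of that state. It thereby affects the decisions at all states that lead there. The question is how many features it takes to control this interference.

## 4 Teaching Rank

**Definition of teaching rank.** The **teaching rank** $\ell^*(\mathcal M)$ is the least number of features in a universal worldview.

**Significance of teaching rank.** A *certificate* for a deterministic policy $\pi$ is a function on $S\times[m]$ that vanishes at the pairs $(s,\pi(s))$ and is positive elsewhere. All proofs are in the Appendix.

**Proposition 1.** *The following are equivalent.*

*(a) The worldview $A^L$ is universal.*

*(b) Every deterministic policy is the unique optimal policy for some reward in the row space of $A^L$.*

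*(c) Every deterministic policy has a certificate in $U=\operatorname{row}A^L+\operatorname{im}B$.*

*If these conditions fail, there is a $\{0,1\}$-valued reward for which every demonstration is matched by a policy that is suboptimal by at least $\min_sD(s)$.*

By the last statement, our lower bounds also apply to teaching with any tolerance below $\min_s D(s)$. By (b), optimal policies can look optimal to the learner even when the teaching risk is maximal. This differs from [7, Proposition 1], which assumes that $\mu(\Pi)$ has a smooth boundary, whereas here it is a polytope.

Draw an arc from $s$ to $s'\neq s$ if $T_{s,a}(s')>0$ for some $a$. Let $\tau(\mathcal M)\le n-1$ be the least number of states whose removal makes this graph acyclic.

**Theorem 1.** *Every environment satisfies*
$$n+1\le\ell^*(\mathcal M)\le n+1+\tau(\mathcal M)\le 2n .$$
*If $m=3$, then $\ell^*(\mathcal M)=n+1$.*

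In particular, a layered finite-horizon environment with an absorbing last layer has teaching rank exactly $n+1$.

**Varied dynamics as an obstruction to small worldviews.** Theorem 1 might suggest that $n+1$ features always suffice. They do not. Call $\mathcal M$ **$\varepsilon$-rich** if, at every state $s$, every distribution on $S$ is within Euclidean distance $\varepsilon$ of some $T_{s,a}$.

**Theorem 2.** *For every $n$ and every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that every $\varepsilon$-rich environment with $n$ states and discount factor $\gamma$ satisfies*
$$\ell^*(\mathcal M)\ge 2n-5\sqrt n .$$

The worldview may depend on the dynamics, and its entries may be arbitrarily large or precise. If the $T_{s,a}$ are drawn independently and uniformly from the simplex, the theorem applies with probability tending to one as $m\to\infty$. It also holds for arbitrarily small $\gamma$, although at $\gamma=0$ the construction of [9] needs only $n+1$ features for every $m$.

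The proof examines the certificates as the set of actions becomes dense. At each state, there are two possibilities. Either the certificates keep a fixed margin on arbitrarily small sets of actions, or the margin shrinks continuously. Each state of the first kind costs two features. A worldview with far fewer than $2n$ features therefore has many states of the second kind. At those states, interference from the other decisions forces the certificates to grow in many directions around the chosen action. A covering argument shows that $U$ has too few dimensions for this to happen at many states simultaneously.

## 5 Teaching

Under a universal worldview, the teacher simply demonstrates a deterministic optimal policy. We describe two such worldviews that can be built without knowing the dynamics.

**Three actions.** For $x=\mu(\pi)$, let the learner observe
$$x(s,1)-x(s,3)\quad(s\in S),\qquad\text{and}\qquad \sum_{s}\bigl(x(s,1)+x(s,3)\bigr).\tag{1}$$
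If the actions are "left", "stay" and "right", these are the net movement at each state and the total amount of movement. This worldview attains the bound $n+1$ in Theorem 1.

**Any number of actions.** Let $p_1,\dots,p_m$ be the vertices of a regular polygon on the unit circle. Let the learner observe
$$\sum_a x(s,a)\,p_a\in\mathbb R^2\qquad(s\in S).\tag{2}$$
This worldview has $2n$ features, and it tolerates inexact matching.

**Proposition 2.** *Let $A^L$ be the worldview (2), let $\pi^T$ be deterministic, and let $\|\mathbf w^*\|_\infty\le1$. If $\|A^L(\mu(\pi^T)-\mu(\pi^L))\|\le\varepsilon$, then*
$$|\langle\mathbf w^*,\mu(\pi^T)-\mu(\pi^L)\rangle|\le\frac{m^2\sqrt n}{4(1-\gamma)}\,\varepsilon .$$

Unlike [7, Theorem 1], this bound has no teaching-risk term. By Theorem 2, in a sufficiently rich environment even full knowledge of the dynamics saves at most $5\sqrt n$ of these features.

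## 6 Conclusions and Outlook

The number of features needed to make every task teachable is about one per state for acyclic dynamics and about two per state for sufficiently varied dynamics. It never exceeds two per state, however many actions there are.

Two quantitative questions remain. We do not know whether $5\sqrt n$ can be replaced by a constant. Also, our proof uses compactness and gives no explicit number of actions at which the lower bound takes effect. In particular, we do not know whether four actions can force more than $n+1$ features.

## A Proof of Proposition 1

**(a) implies (b).** Fix a deterministic $\pi$, and let $Q$ be the convex hull of $\mu(\pi')$ over deterministic $\pi'\ne\pi$. If $A^L\mu(\pi)\notin A^LQ$, a separating functional gives a reward as in (b).

Otherwise $A^L\mu(\Pi)=A^LQ$, so every demonstration is matched by a point of $Q$. Take the reward $\mathbf 1[a=\pi(s)]$. The policy $\pi$ earns $1/(1-\gamma)$, and each point of $Q$ earns at most $1/(1-\gamma)-\min_sD(s)$. Thus (a) fails. This also proves the last statement.

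**(b) implies (c).** Let $\pi$ be uniquely optimal for $R\in\operatorname{row}A^L$, with optimal value function $V$. Then $f=BV-R\geq0$ by the Bellman equation. A policy $\pi'$ is optimal exactly when $\langle f,\mu(\pi')\rangle=0$. Since $D$ has full support and $\pi$ is the only optimal policy, $f$ is a certificate for $\pi$.

**(c) implies (a).** Let $\pi^T$ be a deterministic optimal policy with certificate $f\in U$. If $\pi^L$ matches it, then $\langle f,\mu(\pi^L)\rangle=\langle f,\mu(\pi^T)\rangle=0$. Hence $\pi^L=\pi^T$. ∎

## B Proof of Theorem 1

The following is a linear form of the van Kampen–Flores obstruction used in [9, 13, 14]. We include a proof because we need both versions.

**Lemma 1.** *Let $p\geq1$, and let $W$ be a linear space of functions on $[p]\times[3]$. Suppose that for each $\sigma\in[3]^p$ we are given $g_\sigma\in W$ that is positive off the graph of $\sigma$.*

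*(i) If each $g_\sigma$ is zero on the graph of $\sigma$, then $\dim W\ge2p+1$.*

*(ii) If each $g_\sigma$ is negative on the graph of $\sigma$, then $\dim W\ge2p$.*

*Proof.* For $\alpha\in W^\perp$, let $\operatorname{med}_s\alpha$ be the median of the three numbers $\alpha(s,\cdot)$. This is an odd continuous function of $\alpha$. Given $\alpha$, let $\sigma(s)$ be a minimizer of $\alpha(s,\cdot)$.

(i) If $\dim W\le2p$, then $\dim W^\perp\ge p$. The Borsuk–Ulam theorem gives a nonzero $\alpha\in W^\perp$ whose $p$ medians are equal. After a change of sign they are nonnegative, so $\alpha\ge0$ off the graph of $\sigma$. Since $\langle g_\sigma,\alpha\rangle=0$, the vector $\alpha$ vanishes off that graph, and is therefore nonpositive on it. If $\sigma'$ differs from $\sigma$ everywhere, then $\langle g_{\sigma'},\alpha\rangle<0$, a contradiction.

(ii) If $\dim W\le2p-1$, the same theorem gives a nonzero $\alpha\in W^\perp$ with all medians zero. Then $\langle g_\sigma,\alpha\rangle>0$, a contradiction. ∎

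**Lower bound.** Restrict the certificates to three actions. Lemma 1(i) gives $n+\ell\ge\dim U\ge2n+1$.

**Upper bound.** We combine the quadratic features of [9] with a separation of scales, as in deformed products [3]. Let $S_0$ be a set of $\tau$ states that breaks all cycles. Order the other states so that each transition from $s\notin S_0$ leads to $s$, to an earlier state, or into $S_0$.

Fix $M>2/(1-\gamma)$, and let $\Lambda_s>0$ be constants chosen below. As functions of $(s,a)$, the $n+\tau+1$ features are
$$\mathbf 1[s=s']M^a\quad(s'\in S),\qquad \mathbf 1[s=s']\quad(s'\in S_0),\qquad \Lambda_sM^{2a}.$$
For a deterministic $\pi$, their span contains $R(s,a)=\Lambda_s(2M^{\pi(s)+a}-M^{2a})$. This reward satisfies
$$R(s,\pi(s))\ge\Lambda_s,\qquad R(s,a)\le\tfrac2M R(s,\pi(s))<(1-\gamma)R(s,\pi(s))\quad(a\ne\pi(s)).$$

Put $V=0$ on $S_0$. Elsewhere define $V$ by the triangular system
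$$V(s)=R(s,\pi(s))+\gamma\langle T_{s,\pi(s)},V\rangle .$$
Then $V\ge0$, and $V(s)$ depends only on $\pi$ and the constants $\Lambda_{s'}$ with $s'\le s$. For $s\notin S_0$ in order, choose $\Lambda_s\ge V(s')$ for all $\pi$ and all earlier $s'$. For $s\in S_0$, choose $\Lambda_s\ge\max V$ for all $\pi$.

Let $f=BV-R$ and $a\ne\pi(s)$. If $s\notin S_0$, then $f(s,\pi(s))=0$. Moreover $V(s)\geq R(s,\pi(s))\geq\Lambda_s$, so $V(s)$ is at least the value of every successor of $s$. Hence
$$f(s,a)\ge(1-\gamma)V(s)-R(s,a)>0.$$
If $s\in S_0$, then
$$f(s,a)-f(s,\pi(s))>\gamma\Lambda_s-\gamma\max V\ge0.$$
Subtracting suitable multiples of the indicator features turns $f$ into a certificate. Proposition 1 applies.

**Three actions.** Let $x=\mu(\pi^T)$ with $\pi^T$ deterministic, and let $x'=\mu(\pi^L)$ match it under (1). For $x$, the last feature equals the sum of the absolute values of the other features. The same therefore holds for $x'$, which forces $\min(x'(s,1),x'(s,3))=0$ for each $s$. It follows that $x'$ and $x$ agree on actions 1 and 3.

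Their difference is supported on action 2 and is orthogonal to $\operatorname{im}B$. The map $V\mapsto (BV)(\cdot,2)$ is invertible because $\gamma<1$. Hence $x'=x$. ∎

## C Proof of Theorem 2

### C.1 Passing to a limit

Suppose the theorem fails for some $n$ and $\gamma$. Then there is an $\ell$ with $\Delta:=2n-\ell>5\sqrt n$ such that, for arbitrarily small $\varepsilon$, some $\varepsilon$-rich environment has a universal worldview with $\ell$ features.

Let $j$ be an integer nearest to $(\Delta-1)/4$, and put
$$d=\Delta-1-2j,\qquad N=n+\ell=3n-\Delta .$$
Then $1\le j<(\Delta-1)/2<n$ and $d\ge1$. Since $\Delta^2>25n$,
$$jd\ \ge\ \frac{(\Delta-1)^2}{8}-\frac12\ >\ N.\tag{3}$$
We will show that $jd\le N$.

A *box* is a product of finite sets, called its sides. By the product Ramsey theorem, every two-colouring of a box with sufficiently large sides has a monochromatic sub-box with sides of any prescribed size. Fix $K$ so large that a box with at most $n$ sides of size $K$ allows $n(N+1)$ successive such steps, ending with sides of size at least 3. Put
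$$\eta=\frac{2^{-nK^n}}{2nK^{n+1}} .$$

For each $t$, take a sufficiently rich counterexample and keep $t$ distinct actions at every state, relabelled by $[t]$. Choose them so that their transition distributions become equidistributed in the simplex as $t\to\infty$. Restrict $U$, $B$ and the certificates $f_\pi$ to these actions. For $t>1/\eta$, divide $f_\pi$ by the minimum over $s$ of the $\lceil\eta t\rceil$-th smallest value of $f_\pi(s,\cdot)$. This minimum is positive.

Now take an ultraproduct along a nonprincipal ultrafilter. We obtain an action set $X$ and an ordered field ${}^*\mathbb R$. An element of ${}^*\mathbb R$ is *finite* if it is bounded by a real number, and it then has a real standard part $\operatorname{st}$. We put $\operatorname{st}=\infty$ for positive infinite elements. Sets and functions obtained as ultraproducts are called *internal*. We use the following standard facts.

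- First-order statements about real matrices of a fixed size hold over ${}^*\mathbb R$, by Łoś's theorem. This includes Lemma 1 and the singular value decomposition.
- Each $X^p$ carries a complete probability measure $\nu$, the Loeb measure, which extends the limit of normalized counting measure on internal sets. Standard parts of internal functions are measurable. Coordinate projections preserve measure.
- Fubini's theorem holds: almost every section of a measurable $E\subseteq X^p\times X^q$ is measurable, and the measures of the sections integrate to $\nu(E)$. See [6] for these measure-theoretic facts.

We now have a ${}^*\mathbb R$-linear space $U\supseteq\operatorname{im}B$ of functions on $S\times X$, with $\dim U\le N$ and $\dim(U/\operatorname{im}B)\le\ell$. It contains an internal family of certificates $f_\pi$, indexed by $\pi\in\Omega=X^S$. For each $s$, the vector $\operatorname{st}T_{s,y}$ is uniform on the simplex when $y$ has law $\nu$. For every $\pi$,
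$$\nu\{y:f_\pi(s,y)<1\}\le\eta\quad\text{for all }s,\tag{4}$$
$$\nu\{y:f_\pi(s,y)\le1\}\ge\eta\quad\text{for some }s.\tag{5}$$

"Non-null" will mean measurable with positive measure. For measurable $E\subseteq X^I$ and $i\in I$, let $E[i]$ be the set of $y$ for which the section of $E$ at $x_i=y$ is non-null. Almost every $x\in E$ has $x_i\in E[i]$, so $\nu(E)\le\prod_i\nu(E[i])$. Every non-null subset of $E[i]$ has a non-null preimage in $E$.

Call a measurable relation $\to$ *total* on $Y$ if almost every pair in $Y^2$ is related in at least one direction. Averaging gives:

**(T)** If $\to$ is total on a non-null set $Y$, then $\nu\{z\in Y:y\to z\}\ge\nu(Y)/2$ for a non-null set of $y\in Y$.

### C.2 The certificates at one state

A *piece* for a state $s$ is a non-null set $E\subseteq\Omega$ with the following data: a measurable $Y\subseteq X$ containing $\pi_s$ for all $\pi\in E$, a measurable relation $\to$ on $Y$, and bounded measurable maps $u\colon E\to\mathbb R^q$ and $v\colon Y\to\mathbb R^q$ for some $q$. We require that, for almost every $(\pi,y)\in E\times Y$,
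$$\operatorname{st}f_\pi(s,y)=\begin{cases}\langle u(\pi),v(y)\rangle&\text{if }\pi_s\to y,\\ \infty&\text{otherwise.}\end{cases}\tag{6}$$

The piece is **soft** if $\to$ is total on $Y$ and $\langle u(\pi),v(\pi_s)\rangle=0$ for all $\pi\in E$.

The piece is **hard** if there are a real $\delta>0$ and a symmetric measurable relation $\perp$ on $Y$ such that:

- $f_\pi(s,y)\ge\delta$ for almost every $(\pi,y)\in E\times Y$ with $\pi_s\perp y$;
- every non-null subset of $Y$ contains a non-null set of $\perp$-related pairs.

**Lemma 2.** *For each $s$, every non-null $E_0\subseteq\Omega$ contains a hard or a soft piece for $s$.*

*Proof. Step 1: extracting a finite part.* Consider decompositions
$$f_\pi(s,y)=\sum_{k=1}^q u_k(\pi)v_k(y)+r(\pi,y)$$
with internal $u_k,v_k$, together with a non-null $E\subseteq E_0$ on which all $u_k(\pi)$ and $v_k(\pi_s)$ are finite. For $q=0$, the matrix $r$ has rank at most $N$. Choose the decomposition and $E$ so that the rank of $r$ is minimal. Put $Y=E[s]$, and discard the null set of $\pi\in E$ with $\pi_s\notin Y$.

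We claim that if $\pi\in E$, $z\in Y$ and $r(\pi,z)$ is not infinitesimal, then
$$\{\pi'\in E:\ r(\pi,\pi'_s)\text{ and }r(\pi',z)\text{ are finite}\}\quad\text{is null.}\tag{7}$$
Otherwise, replace $E$ by this set and add the term
$$u_{q+1}=r(\cdot,z)/r(\pi,z),\qquad v_{q+1}=r(\pi,\cdot).$$
The finiteness conditions still hold. This step of Gaussian elimination lowers the rank of $r$, contradicting minimality.

*Step 2: obtaining a piece.* For $y,z\in Y$, write $y\to z$ if $r(\pi',z)$ is finite on a non-null subset of the section $\{\pi'\in E:\pi'_s=y\}$. This relation is measurable by Fubini. Put
$$h(y)=\nu\{z:y\to z\},$$
$$Z_\pi=\{z\in Y:r(\pi,z)\text{ is infinitesimal}\},\qquad Z'_\pi=\{z\in Y:r(\pi,z)\text{ is finite}\}.$$
By Fubini, for almost every $\pi\in E$,
$$Z_\pi\subseteq Z'_\pi\subseteq\{z:\pi_s\to z\}\quad\text{up to null sets.}\tag{8}$$

By (7), for each $z\in Y\setminus Z_\pi$, only a null set of $y\in Z'_\pi$ satisfy $y\to z$. Applying Fubini again gives
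$$h(y)\le\nu(Z_\pi)\quad\text{for almost every }y\in Z'_\pi.\tag{9}$$

Suppose that $\{\pi\in E:\nu(Z_\pi)<c<h(\pi_s)\}$ is non-null for some rational $c$. For $\pi$ in this set, (9) shows that $f_\pi(s,y)$ is infinite for almost every $y$ with $h(y)>c$. Thus (6) holds on this set, with $Y$ replaced by $\{h>c\}$ and with the empty relation.

Otherwise $\nu(Z_\pi)\ge h(\pi_s)$ for almost every $\pi$. The three sets in (8) then agree up to null sets, which again gives (6).

In both cases, $u$ and $v$ consist of the standard parts of the $u_k$ and $v_k$. We shrink $E$ and $Y$ to make them bounded.

*Step 3: the dichotomy.* Suppose that $\langle u(\pi),v(\pi_s)\rangle\ne0$ on a non-null set. Restricting $u$ and $v$ to suitable small balls gives a piece on which $|\langle u(\pi),v(y)\rangle|>\delta$ throughout $E\times Y$, for some $\delta>0$. As $f_\pi\geq0$, this piece is hard, with all pairs $\perp$-related.

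Otherwise, discard null sets so that $\langle u(\pi),v(\pi_s)\rangle=0$ on $E$, and take $Y=E[s]$. If $\to$ is total on some non-null subset of $Y$, restricting to that subset gives a soft piece. If not, the piece is hard, with $y\perp z$ meaning that neither $y\to z$ nor $z\to y$. ∎

For each $s$, fix a maximal disjoint family of hard or soft pieces. It is countable, and by Lemma 2 it covers almost all of $\Omega$. We call $s$ hard or soft *at $\pi$* according to the piece containing $\pi$. A piece that is both counts as soft.

### C.3 Each hard state costs two features

**Lemma 3.** *At almost every $\pi$, at most $(\ell+1)/2$ states are hard.*

*Proof.* Suppose that all states of a nonempty set $J$ are hard on a non-null set $E$. By countability, we may assume that $E$ lies in one hard piece for each $s\in J$. Let $\delta$ be the least of their constants.

By (5) and Fubini, there is a state $s_0$ for which the tuples $(\pi,y_1,\dots,y_n)\in E\times X^n$ with $f_\pi(s_0,y_k)\le1$ for all $k$ form a non-null set. Almost surely, the $n$ vectors $e_{s_0}-\gamma\operatorname{st}T_{s_0,y_k}$ are linearly independent. Indeed, they are independent uniform points of an $(n-1)$-simplex in the hyperplane of coordinate sum $1-\gamma\neq0$. Fix such $y_1,\dots,y_n$, and shrink $E$ to a non-null set on which the inequalities hold.

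The map $V\mapsto((BV)(s_0,y_k))_k$ has an inverse with finite entries. Let $W\subseteq U$ consist of the functions vanishing at these $n$ pairs. Then $U=W\oplus\operatorname{im}B$, so $\dim W\le\ell$. For $\pi\in E$ we can write
$$f_\pi=w_\pi+BV_\pi,\qquad w_\pi\in W,\quad V_\pi\text{ finite}.$$
Shrink $E$ again so that $\|V_\pi-V_0\|_\infty\le\delta/5$ for a fixed real vector $V_0$.

Every non-null set of actions in a hard piece contains a non-null set of $\perp$-triangles. To see this, apply the second condition of hardness first to the set and then to the neighbourhoods of its points.

Regard $E$ as a non-null family of boxes with singleton sides. For each $s\in J$ in turn, fix all other sides, consider the actions at $s$ that complete them to a box in the family, and replace the singleton by a $\perp$-triangle of such actions. By Fubini, the family remains non-null. We end with a non-null family of boxes contained in $E$, each with a $\perp$-triangle as its side at every $s\in J$.

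Choose one such box that avoids the exceptional null sets. Then $f_\pi(s,y)\ge\delta$ whenever $\pi$ is in the box, $s\in J$, and $y\ne\pi_s$ lies in the side at $s$. The functions
$$g_\pi=w_\pi+(BV_0-\delta/2)$$
differ from $f_\pi-\delta/2$ by at most $2\delta/5$. They therefore satisfy Lemma 1(ii) on these sides. They lie in a space of dimension at most $\ell+1$, so $2|J|\le\ell+1$. ∎

### C.4 Aligning the soft states

By Lemma 3, at least $(\Delta-1)/2>j$ states are soft at almost every $\pi$. Hence there is a set $I$ of $j$ states that are all soft on a set $\Omega_I$ of measure at least $2^{-n}$. Write policies as $(x,\sigma)\in X^I\times X^{S\setminus I}$.

Choose a random $x\in X^I$ and, independently, $K$ random actions at each state outside $I$. The latter form a box $\Sigma$. Jensen's inequality, applied once for each side, shows that $\{x\}\times\Sigma\subseteq\Omega_I$ with probability at least $2^{-nK^n}$. By (4), the condition
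$$f_{x,\sigma}(s,y)\ge1\quad\text{for all }\sigma\in\Sigma,\ s\notin I\text{ and }y\ne\sigma_s\text{ in the side at }s\tag{10}$$
fails with probability at most $nK^{n+1}\eta$, which is half as large.

By countability and Fubini, we can therefore fix a box $\Sigma$ and a non-null $P\subseteq X^I$ with the following properties:

- Condition (10) holds for all $x\in P$.
- For each $i\in I$ and $\sigma\in\Sigma$, the set $P\times\{\sigma\}$ lies in one soft piece for $i$. We denote its relation by $\to_{i,\sigma}$. This relation is total on $P[i]$.
- Formula (6) for that piece holds for $f_{x,\sigma}(i,y)$ at almost every $(x,y)\in P\times P[i]$.

These properties survive shrinking $P$ and $\Sigma$. Write $y\Rightarrow_i z$ if $y\to_{i,\sigma}z$ for all $\sigma\in\Sigma$.

**Lemma 4.** *We can shrink $P$ to a non-null set, and $\Sigma$ to a box with sides of size 3, so that $\Rightarrow_i$ is total on $P[i]$ for every $i\in I$.*

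*Proof.* Totality survives further shrinking, so we treat one $i$ at a time. While $\Rightarrow_i$ is not total, perform the following round.

Consider a pair $(y,z)$ in $P[i]$ that is unrelated under $\Rightarrow_i$ but related in some direction under each $\to_{i,\sigma}$. Colour $\sigma$ according to whether $y\to_{i,\sigma}z$, and take a monochromatic sub-box $\Sigma'$. After swapping $y$ and $z$ if necessary, we have $y\to_{i,\sigma}z$ for all $\sigma\in\Sigma'$, while $y\not\to_{i,\sigma^*}z$ for some $\sigma^*\in\Sigma$.

There are finitely many choices of $(\Sigma',\sigma^*)$, so one of them serves a non-null set of pairs. By (6) and Fubini, there are $z\in P[i]$ and a non-null $P'\subseteq P$ such that, for all $x\in P'$,
$$f_{x,\sigma}(i,z)\text{ is finite for }\sigma\in\Sigma',\qquad f_{x,\sigma^*}(i,z)\text{ is infinite.}$$
Apply (T) to $\to_{i,\sigma^*}$ on $P'[i]$. Together with (6), this gives $x^*\in P'$ for which $g=f_{x^*,\sigma^*}$ is finite at $(i,x_i)$ for all $x$ in a non-null set $P''\subseteq P'$. Record $(g,z)$ and replace $(P,\Sigma)$ by $(P'',\Sigma')$.

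Suppose that $N+1$ rounds occur for the same $i$, recording $(g_1,z_1),\dots,(g_{N+1},z_{N+1})$. The matrix $(g_k(i,z_l))_{k,l}$ has infinite diagonal entries. Its entries with $l>k$ are finite by the choice of $P''$ in round $k$. Those with $l<k$ are finite by the choice of $P'$ and $\Sigma'$ in round $l$. Dividing each row by its diagonal entry gives a matrix infinitesimally close to the identity. This contradicts $\dim U\le N$.

So each $i$ needs at most $N$ rounds. By the choice of $K$, sides of size 3 remain. ∎

From now on, $\Sigma$ has sides of size 3. Put
$$F_x=\sum_{\sigma\in\Sigma}f_{x,\sigma}\in U .$$
We bound the measure of the set on which $F_x$ is small, first from above and then from below.

### C.5 Small values are rare

**Lemma 5.** *There is a constant $C=C(n,\gamma)$ such that, for all $x\in P$, all $i\in I$ and all real $\varepsilon>0$,*
$$\nu\{y:F_x(i,y)\le\varepsilon\}\le C\varepsilon^d .$$

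*Proof.* Write $f_\sigma=f_{x,\sigma}$. Among the images of these functions in $U/\operatorname{im}B$, choose a basis of their span with the largest absolute determinant (a barycentric spanner [4]). By Cramer's rule,
$$f_\sigma=\sum_{k=1}^{p}c_{\sigma k}f_{\sigma_k}+BV_\sigma,\qquad p\le\ell,\quad|c_{\sigma k}|\le1 .$$
Since certificates are nonnegative, $|BV_\sigma|\le2F_x$ pointwise.

Let $G$ be the matrix whose columns are the orthogonal projections of the $V_\sigma$ onto $\mathbf 1^\perp$. We claim that $G$ has at least $d$ singular values that are at least $1/4$.

Suppose not. The left singular vectors with such singular values, together with $\mathbf 1$, then span a space $H$ of dimension at most $d$. Each $V_\sigma$ is at distance less than $1/4$ from some $V'_\sigma\in H$. The functions
$$g_\sigma=\sum_kc_{\sigma k}f_{\sigma_k}+BV'_\sigma-\tfrac12$$
differ from $f_\sigma-\frac12$ by less than $\frac12$. By (10), they satisfy Lemma 1(ii) on the sides of $\Sigma$. As $BH$ contains the constants, they lie in a space of dimension at most $\ell+d=2(n-j)-1$. This contradiction proves the claim.

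Now let $F_x(i,y)$ and $F_x(i,y')$ both be at most $\varepsilon$. For every $\sigma$,
$$\gamma\,|\langle T_{i,y}-T_{i,y'},V_\sigma\rangle|=|(BV_\sigma)(i,y)-(BV_\sigma)(i,y')|\le4\varepsilon .$$
Since $T_{i,y}-T_{i,y'}\in\mathbf 1^\perp$, it follows that
$$\|G^\top(T_{i,y}-T_{i,y'})\|\le4\cdot3^{n/2}\varepsilon/\gamma.$$
The projection of $T_{i,y}-T_{i,y'}$ onto the top $d$ left singular vectors of $G$ therefore has length at most $16\cdot3^{n/2}\varepsilon/\gamma$.

Take standard parts. The relevant vectors $\operatorname{st}T_{i,y}$ project into a ball of this radius in a $d$-dimensional subspace of $\mathbf 1^\perp$. The uniform measure of such a subset of the simplex is at most $C\varepsilon^d$. ∎

### C.6 Small values are frequent

For each $i\in I$, concatenate over $\sigma\in\Sigma$ the maps $u$ and $v$ of the corresponding soft pieces. We obtain bounded real vector-valued maps $u_i,v_i$ such that $\langle u_i(x),v_i(x_i)\rangle=0$ on $P$, and
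$$\operatorname{st}F_x(i,y)=\langle u_i(x),v_i(y)\rangle\tag{11}$$
for almost every $(x,y)\in P\times P[i]$ with $x_i\Rightarrow_i y$.

We first arrange that $u(x)=(u_i(x))_{i\in I}$ takes values in a space of dimension at most $N$.

Let $H_i$ be the span of $\{v_i(x_i):x\in P\}$. Replace $P$ by a non-null subset that minimizes $\sum_i\dim H_i$. Then each proper subspace of $H_i$ contains $v_i(y)$ for only a null set of $y\in P[i]$, and this remains true if $P$ shrinks further. Replace $u_i$ by its orthogonal projection onto $H_i$. This changes none of the inner products above.

Treat each $i\in I$ in turn, writing $p=\dim H_i$. By Lemma 4 and (T), the tuples $(x,y_1,\dots,y_p)\in P\times P[i]^p$ with $x_i\Rightarrow_i y_k$ for all $k$ form a non-null set. For almost all of them, the vectors $v_i(y_k)$ are a basis of $H_i$. By Fubini, we can fix such actions $y_{i,1},\dots,y_{i,p}$ and shrink $P$ to a non-null set so that (11) holds at these actions for every $x\in P$.

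Consider the matrix with rows indexed by $x\in P$, columns indexed by $(i,k)$, and entries $F_x(i,y_{i,k})$. Its entries are finite, and its rank is at most $N$ because $F_x\in U$. Taking standard parts preserves the vanishing of minors. By (11), the rows of the resulting real matrix are the images of the vectors $u(x)\in\bigoplus_iH_i$ under an injective linear map. Hence $u(P)$ is a bounded subset of a real space of dimension at most $N$.

Cover $u(P)$ by $O(\varepsilon^{-N})$ balls with radius a sufficiently small multiple of $\varepsilon$. This gives a constant $c>0$ and, for every real $\varepsilon\in(0,1)$, a set $P_\varepsilon\subseteq P$ of measure at least $c\varepsilon^N$ such that
$$\langle u_i(x),v_i(x'_i)\rangle=\langle u_i(x)-u_i(x'),v_i(x'_i)\rangle<\varepsilon$$
for all $x,x'\in P_\varepsilon$ and all $i\in I$.

Apply (T) to $\Rightarrow_i$ on $P_\varepsilon[i]$, and use (11). For some $x\in P_\varepsilon$, we have $F_x(i,\cdot)\le\varepsilon$ on a set of measure at least $\nu(P_\varepsilon[i])/2$. Lemma 5 now gives $\nu(P_\varepsilon[i])\le2C\varepsilon^d$. Therefore
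$$c\,\varepsilon^N\le\nu(P_\varepsilon)\le\prod_{i\in I}\nu(P_\varepsilon[i])\le(2C)^j\varepsilon^{jd}.$$
Letting $\varepsilon\to0$ yields $jd\le N$, which contradicts (3). This proves Theorem 2. ∎

## D Proof of Proposition 2

Let $\xi$ be the mass that $\mu(\pi^L)$ puts on pairs $(s,a)$ with $a\ne\pi^T(s)$. Put $\theta=(p_{\pi^T(s)})_{s\in S}$, so that $\|\theta\|=\sqrt n$. Distinct vertices of the polygon satisfy $1-\langle p_a,p_{a'}\rangle\ge8/m^2$. Both occupancy measures have total mass $1/(1-\gamma)$. Hence
$$\sqrt n\,\varepsilon\ge\langle\theta,A^L(\mu(\pi^T)-\mu(\pi^L))\rangle=\sum_{s,a}\mu(\pi^L)(s,a)\bigl(1-\langle p_a,p_{\pi^T(s)}\rangle\bigr)\ge\frac{8\xi}{m^2}.$$

Let $V$ be the value function of $\pi^T$ under $\mathbf w^*$, and let $f=BV-\mathbf w^*$. Then $f$ vanishes at the pairs $(s,\pi^T(s))$, and $\|f\|_\infty\le2/(1-\gamma)$. Therefore
$$|\langle\mathbf w^*,\mu(\pi^T)-\mu(\pi^L)\rangle|=|\langle f,\mu(\pi^L)\rangle|\le\frac{2\xi}{1-\gamma}\le\frac{m^2\sqrt n}{4(1-\gamma)}\,\varepsilon .\qquad∎$$
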